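# ONE PLANE IS ENOUGH: A SHORT PROOF OF THE CLOSED-FORM HESSIAN SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Few neural networks have a loss Hessian whose spectrum is known exactly at every parameter value. The main theorem of *Cracking the Hessian* [CH] gives this spectrum for two-layer linear networks with scalar input, any width and any dataset. Its proof evaluates the characteristic polynomial using a Schur complement and the Woodbury identity. We prove the full theorem in a few lines by choosing a basis in which the Hessian is diagonal apart from one $2\times2$ block. The argument uses only the chain rule, orthogonal decomposition and the quadratic formula. It inverts no matrix and excludes no parameter value. The same basis yields the eigenvectors and the ReLU and self-attention spectra of [CH]. It also proves the eigenvalue pairing that [CH] observed numerically for orthogonal weights and decorrelated inputs of any dimension.

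## 1 INTRODUCTION

**Motivation.** Exactly solvable models show how curvature depends on weights and data. For the network $f(x)=\langle\mathbf w,\mathbf v\rangle x$ of width $m$, Theorem 3.1 of [CH] states that $2m-2$ Hessian eigenvalues agree up to sign, and that the other two solve a quadratic equation. We seek a proof in which this shape is visible before any eigenvalue is computed.

**Challenges in Deriving the Spectrum.** The proof in [CH, Appendix B.1] starts from a $2m\times2m$ determinant. It takes a Schur complement, inverts a block by the Woodbury identity, expands the result into ten terms, and regroups them to expose a rank-one matrix. This leads to a cubic with one spurious root. The values $\lambda=0$ and $\lambda=\sigma_x^2\|\mathbf v\|^2$ are set aside along the way, although the first is an eigenvalue at every minimizer. A suitable basis makes all these steps unnecessary.

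**Contributions.**

**(1).** We give a short, self-contained proof of the main theorem of [CH], including all multiplicities and degenerate cases (Section 3.1).

**(2).** We obtain the eigenvectors and the ReLU and self-attention spectra from the same basis (Sections 3.1–3.3).

**(3).** We prove the pairing hypothesis of [CH] for orthogonal weights and decorrelated data (Section 4).

## 2 RELATED WORK

**Exact Hessian Spectra.** *(i) Arbitrary parameters:* The linear and ReLU formulas of [CH] appeared earlier in Singh & Hofmann (2024). The linear loss is also the scalar factorization objective studied by Wang et al. (2022) and Liang & Montúfar (2025). To our recollection, the appendix of Wang et al. already obtains its eigenvalues at a general point by a block-determinant calculation; we have not rechecked that appendix. *(ii) Deeper models:* Kamber & Parhi (2026) find the spectrum at minimizers of regularized deep scalar factorization. J. Singh et al. (2026) treat the Gauss–Newton approximation for deep linear networks. *(iii) Symmetry:* Arjevani & Field (2020) and Arjevani (2026) explain repeated Hessian eigenvalues through invariant subspaces.

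**Prior Techniques and Limitations.** Our choice of basis is the classical *deflation* step for rank-one updates of symmetric matrices (Bunch et al., 1978; see also Golub, 1973). Within each eigenspace of the unperturbed matrix, one aligns a basis vector with the update. Our contribution is to observe that this step alone proves the theorem, and we carry it out from scratch.

Two ingredients also occur in [CH]. The vectors $\mathbf w\pm\mathbf v$ enter its description of the bulk eigenvectors, after the eigenvalues have been found. Its Appendix B.3 treats a network with bias by splitting off a low-rank term and applying the matrix determinant lemma. That lemma would shorten the proof without bias too. However, it requires a resolvent that does not exist at the bulk eigenvalues, followed by an extension to those values, and it leaves the eigenvectors to a separate argument.

## 3 CLOSED FORM OF THE HESSIAN SPECTRUM

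The results of this section are due to [CH] and keep their numbering there. We point out where a statement needs a small clarification.

**Setup.** Given real data $\{(x_i,y_i)\}_{i=1}^n$, let $\delta_i=f(x_i)-y_i$ and $\ell=\frac1{2n}\sum_i\delta_i^2$. Let $\mathbf H$ be the Hessian of $\ell$ in the parameters. Put

$$\sigma^2=\frac1n\sum_i x_i^2,\qquad \rho=\frac1n\sum_i\delta_ix_i .$$

These are $\sigma_x^2$ and $\overline{\delta x}$ in [CH]. A pair $(\mathbf c,\mathbf d)$ denotes a stacked column vector.

### 3.1 LINEAR NETWORK

Let $f(x)=\langle\mathbf w,\mathbf v\rangle x$, with $\mathbf w,\mathbf v\in\mathbb R^m$ and $m\ge1$. Write

$$\boldsymbol\theta=(\mathbf v,\mathbf w),\qquad \mathbf g=(\mathbf w,\mathbf v),\qquad s=\langle\mathbf w,\mathbf v\rangle,\qquad N=\|\mathbf w\|^2+\|\mathbf v\|^2 .$$

> **Theorem 3.1 (main theorem).** For all data and all $\boldsymbol\theta$, the eigenvalues of $\mathbf H$ are $+\rho$ and $-\rho$, each taken $m-1$ times, together with the two outliers
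> $$\lambda_{1,2}=\frac12\sigma^2N\pm\frac12\sqrt{\sigma^4N^2+4(\rho^2+2\sigma^2\rho s)}.\tag{1}$$

The proof is in Appendix A.1. It writes $\mathbf g=a\mathbf e_++b\mathbf e_-$, where $\mathbf e_+$ is a unit vector of the form $(\mathbf c,\mathbf c)$ and $\mathbf e_-$ is a unit vector of the form $(\mathbf d,-\mathbf d)$. The plane $P=\operatorname{span}(\mathbf e_+,\mathbf e_-)$ carries the outliers. On $P^\perp$, the Hessian just swaps the two layers and multiplies by $\rho$.

**The Structure of Eigenvectors.** The same splitting gives a complete eigenbasis.

> **Theorem 3.2.** For $i=1,2$, the vector $\mathbf z_i=\lambda_i\mathbf g+\rho\boldsymbol\theta$ satisfies $\mathbf H\mathbf z_i=\lambda_i\mathbf z_i$. It is nonzero if $\rho\ne0$ and $\mathbf w\ne\pm\mathbf v$.
>
> In all cases, write $(\rho+\sigma^2s,\ \sigma^2ab)=R(\cos2\psi,\sin2\psi)$ with $R\ge0$. Then $\cos\psi\,\mathbf e_++\sin\psi\,\mathbf e_-$ and $-\sin\psi\,\mathbf e_++\cos\psi\,\mathbf e_-$ are orthonormal eigenvectors for $\lambda_1$ and $\lambda_2$, respectively.

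We added the second part because the formula of [CH] can return the zero vector. For example, $\mathbf z_2=\mathbf 0$ at every minimizer.

> **Theorem 3.3.** Let $\varepsilon\in\{1,-1\}$. Every nonzero vector $(\mathbf c,\varepsilon\mathbf c)$ with $\mathbf c\perp\mathbf w+\varepsilon\mathbf v$ is an eigenvector with eigenvalue $\varepsilon\rho$. Together with $P$, these vectors span $\mathbb R^{2m}$.

The sign $\varepsilon$ is that of the eigenvalue relative to $\rho$. This is how $\operatorname{sgn}(\lambda_{\rm bulk})$ must be read in [CH].

**The Plane of Gradient Descent.** The splitting can be fixed once, at initialization.

> **Corollary 3.1.** For any step sizes, gradient descent remains in the initial plane $P$. The initial bulk eigenvectors in $P^\perp$ given by Theorem 3.3 remain bulk eigenvectors at every iterate.

### 3.2 RELU NETWORK

Let $f(x)=\sum_jw_j\max(v_jx,0)$. Assume that every $v_j\ne0$, since otherwise the Hessian need not exist. The positive cell consists of the $m_+$ neurons with $v_j>0$ and the $n_+$ samples with $x_i>0$. The negative cell consists of the other $m_-$ neurons and $n_-$ samples. Compute $\sigma_\pm^2,\rho_\pm,s_\pm,N_\pm$ within each cell, averaging over that cell's samples.

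> **Theorem 3.4.** The spectrum of $\mathbf H$ is the union of the contributions of the two cells. Cell $k\in\{+,-\}$ contributes $\pm\frac{n_k}{n}\rho_k$, each $m_k-1$ times, and $\frac{n_k}{n}$ times the two values (1) evaluated at $\sigma_k^2,\rho_k,s_k,N_k$. A cell without neurons contributes nothing, and a cell without samples contributes $2m_k$ zeros.

### 3.3 SELF-ATTENTION

For a sequence $\mathbf x\in\mathbb R^n$ and parameters $w_V\in\mathbb R$ and $\mathbf w_Q,\mathbf w_K\in\mathbb R^{d_K}$, let

$$\mathbf f=w_V\mathbf A\mathbf x,\qquad \mathbf A=\operatorname{softmax}\big(s\,\mathbf x\mathbf x^\top/\sqrt{d_K}\big),\qquad s=\langle\mathbf w_Q,\mathbf w_K\rangle,$$

with softmax applied to each row. Set $\boldsymbol\delta=\mathbf f-\mathbf y$ and $N=\|\mathbf w_Q\|^2+\|\mathbf w_K\|^2$. As in Ormaniec et al. (2024), define the moments $\mathbf m_1=\mathbf A\mathbf x$ and $m_{k,i}=\sum_jA_{ij}(x_j-m_{1,i})^k$ for $k=2,3$. With $\odot$ denoting the entrywise product, put

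$$\alpha=\frac{\|\mathbf m_1\|^2}{n},\qquad \beta=\frac{(w_V\mathbf m_1+\boldsymbol\delta)^\top(\mathbf x\odot\mathbf m_2)}{n\sqrt{d_K}},\qquad \gamma=\frac{w_V\boldsymbol\delta^\top(\mathbf x\odot\mathbf m_2)}{n\sqrt{d_K}},$$

$$\zeta=\frac{w_V^2\|\mathbf x\odot\mathbf m_2\|^2+w_V\boldsymbol\delta^\top(\mathbf x\odot\mathbf x\odot\mathbf m_3)}{nd_K}.$$

> **Theorem 3.5.** The eigenvalues of $\mathbf H$ are $\pm\gamma$, each taken $d_K-1$ times, and the three roots of $\lambda^3-T\lambda^2-U\lambda-W$, where
> $$T=\alpha+\zeta N,\qquad U=\gamma^2+2\gamma\zeta s+(\beta^2-\alpha\zeta)N,\qquad W=2\gamma(\beta^2-\alpha\zeta)s-\alpha\gamma^2 .$$
> Each root satisfies $|\lambda-T/3|\le\xi$, where $\xi=\frac23\sqrt{T^2+3U}$.

The printed formula for $\xi$ in [CH] omits the squares on two norms. The version above agrees with the cubic derived there.

## 4 WIDENING THE APPLICABILITY OF THE PROOF

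Section 4.1 of [CH] hypothesizes that, for input dimension $D$, two eigenvalues sum to $\operatorname{tr}(\mathbf H)/D$. Its Figure 3a supports this for orthogonal weights and decorrelated data. In that setting, Theorem 3.1 leads to the whole spectrum.

> **Theorem 4.1.** Let $f(\mathbf x)=\mathbf w^\top\mathbf V\mathbf x$ with $\mathbf V=\tau\mathbf Q$, where $\tau\ge0$ and $\mathbf Q\in\mathbb R^{m\times D}$ has orthonormal columns. Suppose $\frac1n\sum_i\mathbf x_i\mathbf x_i^\top=\mathbf I_D$ and $\sum_iy_i\mathbf x_i=\mathbf 0$. Put $\rho=\|\mathbf V^\top\mathbf w\|$ and $N=\|\mathbf w\|^2+\tau^2$. The eigenvalues of $\mathbf H$ are:
>
> - the pair $\frac12N\pm\frac12\sqrt{N^2+12\rho^2}$, whose sum is $\operatorname{tr}(\mathbf H)/D$;
> - the three roots of $\lambda^3-N\lambda^2-\rho^2\lambda+\rho^2\|\mathbf w\|^2$, each taken $D-1$ times;
> - $\pm\rho$, each taken $m-D$ times;
> - $0$, taken $(D-1)(m-1)$ times.

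Taking $D=2$ and inputs $(x_i,1)$ recovers Theorem B.1 of [CH], on networks with bias, without having to factor a quintic.

## 5 CONCLUSION AND DISCUSSION

**Summary.** The Hessian of the linear network is a multiple of the layer swap plus a term of rank at most one. The swap has two eigenspaces, and the added term involves one direction in each. Hence there are two outliers at every width. Self-attention adds one coordinate, $w_V$, and therefore one outlier.

**Limitations and Future Work.** The argument depends on the weights entering the loss through very few inner products. For general weight matrices, correlated inputs or greater depth, the remaining block need not be small. It would be useful to bound how far the pairing in Theorem 4.1 can fail when its assumptions hold only approximately.

## REPRODUCIBILITY STATEMENT

Appendix A proves every result stated above. No proof relies on a cited result or on numerical computation.

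## REFERENCES

[CH] *Cracking the Hessian: Closed-Form Hessian Spectra for Fundamental Neural Networks.* Manuscript.

Y. Arjevani. Eigenvalues of the Hessian in deep learning: The origin of symmetry and its breaking. arXiv:2610.09919, 2026.

Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: A tale of symmetry. arXiv:2008.01805, 2020.

J. R. Bunch, C. P. Nielsen and D. C. Sorensen. Rank-one modification of the symmetric eigenproblem. *Numerische Mathematik* 31:31–48, 1978.

G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review* 15:318–334, 1973.

A. Kamber and R. Parhi. On the loss landscape geometry of regularized deep matrix factorization: Uniqueness and sharpness. arXiv:2603.27072, 2026.

S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351, 2025.

W. Ormaniec, F. Dangel and S. P. Singh. What does it mean to be a Transformer? Insights from a theoretical Hessian analysis. Preprint, 2024.

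J. Singh, E. Monzio Compagnoni and A. Orvieto. How the Hessian-spectrum of neural networks depends on data. arXiv:2607.13631, 2026.

S. P. Singh and T. Hofmann. Closed form of the Hessian spectrum for some neural networks. *ICML Workshop on High-dimensional Learning Dynamics*, 2024.

Y. Wang, M. Chen, T. Zhao and M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. *ICLR*, 2022. arXiv:2110.03677.

H. Wolkowicz and G. P. H. Styan. Bounds for eigenvalues using traces. *Linear Algebra and its Applications* 29:471–506, 1980.

## A PROOFS

### A.1 LINEAR NETWORK

*Proof of Theorem 3.1.*

**Stating the Hessian.** Let $\mathbf J$ be the swap $(\mathbf c,\mathbf d)\mapsto(\mathbf d,\mathbf c)$. The loss $\frac1{2n}\sum_i(sx_i-y_i)^2$ has first and second derivatives $\rho$ and $\sigma^2$ in $s$. In turn, $s$ has gradient $\mathbf g$ and Hessian $\mathbf J$ in $\boldsymbol\theta$. By the chain rule,

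$$\mathbf H=\rho\,\mathbf J+\sigma^2\mathbf g\mathbf g^\top.\tag{2}$$

**Choosing the basis.** The swap acts as $\pm1$ on the orthogonal $m$-dimensional spaces $E_\pm=\{(\mathbf c,\pm\mathbf c):\mathbf c\in\mathbb R^m\}$. Write $\mathbf g=a\mathbf e_++b\mathbf e_-$ with unit vectors $\mathbf e_\pm\in E_\pm$; if a component of $\mathbf g$ is zero, any unit vector in that space will do. Then

$$a^2+b^2=\mathbf g^\top\mathbf g=N,\qquad a^2-b^2=\mathbf g^\top\mathbf J\mathbf g=2s.\tag{3}$$

**Reading off the eigenvalues.** The two $(m-1)$-dimensional spaces $B_\pm=E_\pm\cap\mathbf e_\pm^\perp$ are orthogonal to $\mathbf g$, so $\mathbf H$ acts on them as $\pm\rho$. On the remaining plane, with basis $\mathbf e_+,\mathbf e_-$, it acts as

$$\mathbf M=\begin{pmatrix}\sigma^2a^2+\rho&\sigma^2ab\\ \sigma^2ab&\sigma^2b^2-\rho\end{pmatrix}.$$

By (3), $\mathbf M$ has trace $\sigma^2N$ and determinant $-\rho^2-2\sigma^2\rho s$. The quadratic formula gives (1). $\square$

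*Proof of Theorem 3.2.* Equation (2) gives $\mathbf H\mathbf g=\sigma^2N\mathbf g+\rho\boldsymbol\theta$ and $\mathbf H\boldsymbol\theta=(\rho+2\sigma^2s)\mathbf g$. Using the quadratic equation for $\lambda_i$,

$$\mathbf H\mathbf z_i=(\sigma^2N\lambda_i+\rho^2+2\sigma^2\rho s)\,\mathbf g+\lambda_i\rho\,\boldsymbol\theta=\lambda_i^2\mathbf g+\lambda_i\rho\,\boldsymbol\theta=\lambda_i\mathbf z_i .$$

Since $\boldsymbol\theta=\mathbf J\mathbf g=a\mathbf e_+-b\mathbf e_-$, we have $\mathbf z_i=(\lambda_i+\rho)a\,\mathbf e_++(\lambda_i-\rho)b\,\mathbf e_-$. This is nonzero when $\rho ab\ne0$, and $ab\ne0$ is equivalent to $\mathbf w\ne\pm\mathbf v$. Finally, (3) gives

$$\mathbf M=\frac{\sigma^2N}{2}\mathbf I+R\begin{pmatrix}\cos2\psi&\sin2\psi\\ \sin2\psi&-\cos2\psi\end{pmatrix}.$$

The last matrix is the reflection that fixes $(\cos\psi,\sin\psi)$ and negates $(-\sin\psi,\cos\psi)$. $\square$

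*Proof of Theorem 3.3.* The vector $(\mathbf c,\varepsilon\mathbf c)$ lies in $E_\varepsilon$, and its inner product with $\mathbf g$ is $\langle\mathbf c,\mathbf w+\varepsilon\mathbf v\rangle=0$. By (2), its eigenvalue is $\varepsilon\rho$. These vectors include all nonzero vectors of $B_+$ and $B_-$, and $B_+\oplus B_-=P^\perp$. $\square$

*Proof of Corollary 3.1.* The update is $\boldsymbol\theta_{t+1}=(\mathbf I-\eta_t\rho_t\mathbf J)\boldsymbol\theta_t$. The initial plane $P$ contains $\boldsymbol\theta_0$ and is invariant under $\mathbf J$. It therefore contains every $\boldsymbol\theta_t$ and every $\mathbf g_t=\mathbf J\boldsymbol\theta_t$. By (2), the Hessian at step $t$ acts as $\pm\rho_t$ on the initial spaces $B_\pm$. $\square$

### A.2 RELU NETWORK

*Proof of Theorem 3.4.* The signs of the $v_j$ are constant near the given parameters. In that neighborhood, the output on a sample of cell $k$ is $\langle\mathbf w_k,\mathbf v_k\rangle x_i$, where $\mathbf w_k,\mathbf v_k$ collect that cell's weights. Hence

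$$\ell=\frac{n_+}{n}\ell_++\frac{n_-}{n}\ell_-,$$

where $\ell_\pm$ are linear-network losses in disjoint sets of variables, and a term with no samples is zero. Thus $\mathbf H$ is block diagonal. Apply Theorem 3.1 to each cell that has both neurons and samples. $\square$

### A.3 SELF-ATTENTION

*Proof of Theorem 3.5.*

**Stating the Hessian.** The loss is a function of two scalars, $F(w_V,s)=\frac1{2n}\|w_V\mathbf m_1(s)-\mathbf y\|^2$. Differentiating the softmax gives $\partial_sA_{ij}=x_iA_{ij}(x_j-m_{1,i})/\sqrt{d_K}$. Since $\sum_jA_{ij}(x_j-m_{1,i})=0$, it follows that

$$\partial_s\mathbf m_1=\mathbf x\odot\mathbf m_2/\sqrt{d_K},\qquad \partial_s\mathbf m_2=\mathbf x\odot\mathbf m_3/\sqrt{d_K}.$$

Therefore $F_{w_Vw_V}=\alpha$, $F_{w_Vs}=\beta$, $F_s=\gamma$ and $F_{ss}=\zeta$. Order the parameters as $(w_V,\mathbf w_Q,\mathbf w_K)$ and set $\mathbf g=(\mathbf w_K,\mathbf w_Q)$. The chain rule gives

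$$\mathbf H=\begin{pmatrix}\alpha&\beta\mathbf g^\top\\ \beta\mathbf g&\gamma\mathbf J+\zeta\mathbf g\mathbf g^\top\end{pmatrix}.$$

**Reading off the eigenvalues.** Choose $\mathbf e_\pm$ and $B_\pm$ as in Appendix A.1. Then $\mathbf H$ acts as $\pm\gamma$ on $\{0\}\times B_\pm$. On the span of the $w_V$-axis, $(0,\mathbf e_+)$ and $(0,\mathbf e_-)$, it acts as

$$\begin{pmatrix}\alpha&\beta a&\beta b\\ \beta a&\zeta a^2+\gamma&\zeta ab\\ \beta b&\zeta ab&\zeta b^2-\gamma\end{pmatrix}.$$

By (3), its trace is $T$, and its principal $2\times2$ minors sum to $(\alpha\zeta-\beta^2)N-\gamma^2-2\gamma\zeta s=-U$. Its determinant is $-\alpha(\gamma^2+2\gamma\zeta s)+2\beta^2\gamma s=W$. This gives the cubic, whose roots are real because the matrix is symmetric.

**Bounding the outliers.** We use the standard trace argument (cf. Wolkowicz & Styan, 1980). The numbers $t_i=\lambda_i-T/3$ sum to zero, and $\sum_it_i^2=\frac23T^2+2U=\frac32\xi^2$. For $\{i,j,k\}=\{1,2,3\}$,

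$$t_i^2=(t_j+t_k)^2\le2(t_j^2+t_k^2)=3\xi^2-2t_i^2 .$$

Hence $|t_i|\le\xi$. $\square$

### A.4 LINEAR NETWORK WITH MULTI-DIMENSIONAL INPUT

*Proof of Theorem 4.1.*

**Stating the Hessian.** Let $\mathbf v_d=\tau\mathbf q_d$ be the columns of $\mathbf V$. The assumptions on the data give, for all parameter values,

$$\ell=\text{const}+\tfrac12\|\mathbf V^\top\mathbf w\|^2=\text{const}+\tfrac12\sum_{d=1}^D\langle\mathbf w,\mathbf v_d\rangle^2 .$$

Multiplying $\mathbf V$ on the right by a fixed orthogonal matrix is a linear isometry that preserves $\ell$, so it preserves the Hessian spectrum. We may therefore assume that $\langle\mathbf w,\mathbf v_1\rangle=\rho$ and that $\mathbf q_d\perp\mathbf w$ for $d\ge2$.

Let $[\mathbf c]_d$ be the parameter vector with $\mathbf c$ in the slot of $\mathbf v_d$ and zeros elsewhere. Slot $0$ is that of $\mathbf w$. Applying (2) to each summand gives

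$$\mathbf H=\rho\,\mathbf J_1+\sum_{d=1}^D\mathbf g_d\mathbf g_d^\top,\qquad \mathbf g_d=\tau[\mathbf q_d]_0+[\mathbf w]_d,$$

where $\mathbf J_1$ swaps slots $0$ and $1$ and sends the others to zero. In particular, $\operatorname{tr}\mathbf H=\sum_d\|\mathbf g_d\|^2=DN$.

**Reading off the eigenvalues.** Write $\mathbf w=\|\mathbf w\|\mathbf u$ with $\mathbf u$ a unit vector, and let $Y=\{\mathbf q_2,\dots,\mathbf q_D\}^\perp$. The parameter space is the orthogonal sum of the subspaces listed below. Each is invariant under $\mathbf J_1$, and each $\mathbf g_d$ lies in one of them, so each is invariant under $\mathbf H$.

1. The space $[Y]_0\oplus[Y]_1$ contains $\mathbf g_1$. On it, $\mathbf H$ has the form (2) with width $m-D+1$, $\sigma^2=1$ and $s=\rho$. Theorem 3.1 gives $\pm\rho$, each $m-D$ times, and the stated pair, whose sum is $N=\operatorname{tr}(\mathbf H)/D$.

2. For each $d\ge2$, the span of $[\mathbf q_d]_0$, $[\mathbf q_d]_1$ and $[\mathbf u]_d$ contains $\mathbf g_d$. On it, $\mathbf H$ acts as
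$$\begin{pmatrix}\tau^2&\rho&\tau\|\mathbf w\|\\ \rho&0&0\\ \tau\|\mathbf w\|&0&\|\mathbf w\|^2\end{pmatrix},$$
with characteristic polynomial $\lambda^3-N\lambda^2-\rho^2\lambda+\rho^2\|\mathbf w\|^2$.

3. For each $d\ge2$, $\mathbf H$ vanishes on the $(m-1)$-dimensional space $[\mathbf u^\perp]_d$. $\square$
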